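# Counting Exactly in Adaptive Windows: Sharp Memory Bounds and Fibonacci Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `ADWIN2` algorithm of Bifet and Gavaldà rests on a data structure that gives exact counts of 1s in recent subwindows, whose lengths it may choose as long as they are spaced by at most a factor $c$. We determine the memory this task requires, including the leading constant.

Fix $c=1+1/M$, and let $\beta>1$ solve $\beta^{M+1}=\beta+1$. For a window growing to length $W$, and any fixed probability of failure in $(0,1)$ at each step, $(1+o(1))\log_2^2W/(2\log_2\beta)$ bits are necessary and sufficient. On fair coin flips the answer is half as large. The lower bounds hold for arbitrary randomized data structures, including those that choose the lengths from the data.

A deterministic algorithm attains the first bound on average over time. For $c=2$ it is attained at all times by a simple histogram with Fibonacci bucket sizes. With $k$ buckets this histogram reaches length $F_{k+3}-2$, which is exactly the most that any merging rule can reach. For every $c>2$, in contrast, structures that never fail need a strictly larger constant at their peak.

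**Keywords:** Data Streams, Adaptive Windowing, Exponential Histograms, Space Lower Bounds

## 1 Introduction

An algorithm that does not know how fast its data changes has to look at the recent past on many time scales. `ADWIN` [4] does so by comparing each suffix of its window with the remainder. This is expensive, because an exact count over even one sliding window of fixed length takes linear memory.

The efficient version, `ADWIN2`, lets the data structure choose the lengths. Items are grouped in buckets whose sizes are powers of two, and only suffixes that begin at a bucket boundary are tested. The counts are exact, the lengths are roughly geometric, and $O(\log W)$ words suffice for a window of length $W$.

In this paper we ask how far this memory bound can be lowered when the spacing $c$ is kept. There are several things to try. Bucket sizes need not be powers of two. Boundaries could be placed where the counts are cheap to write down. One could also give up buckets for some other encoding, use randomness, or fail part of the time.

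We show that all these options together lead to one explicit constant. A single answer needs only about $\log_cW$ counts. However, a count that will be reported later must be remembered until then, and so the memory has to carry about $\log_\beta W$ counts, where

$$\beta^{M+1}=\beta+1,\qquad c=1+1/M .$$

The equation has a short explanation. Consider a boundary between $n_0$ older items and $n_1$ newer ones. It is stored while the $n_1$ items arrive, and then for about $M(n_0+n_1)$ further steps, until the two groups are old enough to be merged. Each older item therefore costs $M$ and each newer item costs $M+1$. This is the cost of a binary code whose letters have lengths $M$ and $M+1$, and $\log_2\beta$ is the capacity of that alphabet.

We first give algorithms. For $c=2$, the number $\beta$ is the golden ratio, and we find a merging rule that is exactly optimal for every number of buckets. For general $c$, we give a deterministic rule that is asymptotically optimal on average over time. A randomized variant respects the same memory bound at all times and fails with vanishing probability at each step.

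Then we prove the matching lower bound, which is our main result. It makes no assumption about how the memory is organized. On a suitable random stream, any structure is, with high probability, either wrong or above $1-\epsilon$ times the bound at almost all steps. The same holds on fair coin flips with half the constant. Finally, we show that for $c>2$ the freedom to fail or to average really lowers the constant.

These results concern exact counts. They do not give a lower bound for change detectors that work with approximate ones.

## 2 Comparison with Previous Work

Exponential histograms are due to Datar, Gionis, Indyk and Motwani [6]. They fix the window length, allow a relative error in the count, and prove bounds that match up to a constant factor. Bifet and Gavaldà [4] move the error from the count to the length, and give no lower bound for the resulting problem.

The closest lower bound we know is that of Ben Basat, Einziger and Friedman [3]. They study exact sums over a window whose length has some slack, and give deterministic upper and lower bounds within a factor $4+o(1)$ of each other. Their problem has one time scale. Our constant comes from the way boundaries must survive from one scale to the next.

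Geometrically thinned histories also appear in stream clustering [1], in Moen's grid for changepoint detection [10], and in the tilted retention of Moreno, Zaman and Dolson [11]. Spinellis [13] offers Fibonacci intervals as one option for pruning backup files. To our knowledge, neither the optimal leading constant for our problem nor the exact optimum for $c=2$ was known, even among bucket schemes.

Sharp constants are known for online checkpointing, where $k$ points must stay *evenly* spread over the past. Bar-On et al. [2] prove that the asymptotic loss there is $\ln4$; the golden ratio appears in that problem for $k=3$. An earlier result of this kind is due to de Bruijn and Erdős [5]. These works bound arrangements of points, whereas we also bound the bits of an arbitrary encoding.

Several of our tools are classical. The entropy bound for unequal letter costs goes back to Shannon [12]. Optimal trees for equiprobable words were studied by Varn [14], and Horibe [8] relates the costs 1 and 2 to Fibonacci trees. Repeated splitting of intervals in a fixed ratio is Kakutani's procedure [9]. We also use the standard entropy argument that a dense set is evenly spread at most scales, in the spirit of [7].

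## 3 Maintaining Exact Counts at All Scales

### 3.1 Setting

The input is a sequence of bits $x_1,\dots,x_W$, and $S_t=x_1+\dots+x_t$. At time $t$ the window holds the first $t$ items. Fix a real number $M>0$ and let $c=1+1/M$.

A set of *boundaries* $B\subseteq\{0,\dots,t\}$ is *dense at time $t$* if it contains $0$ and $t$, and every two consecutive elements $l<r$ satisfy

$$M(r-l-1)\le t-r. \tag{3.1}$$

Equivalently, for every integer $0\le n\le t$, one of the lengths $t-p$ with $p\in B$ lies in $[n/c,n]$. A *report* is a set of boundaries with a number attached to each. It is *valid* if the set is dense and the number attached to $p$ is $S_t-S_p$.

This is our reading of Theorem 3.2 of [4]. That theorem names prescribed lengths, but the structure supplies the lengths at its bucket boundaries, and these move. We compare with the variant in [4] that sizes buckets by their number of items. For integer $M$, it satisfies (3.1) when it keeps up to $M+1$ buckets of each size.

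A *structure* has a binary string $\sigma_t$ as its state, and its memory at time $t$ is the length $|\sigma_t|$. The state is computed from $\sigma_{t-1}$ and $x_t$, and the report is computed from $\sigma_t$. Neither computation is restricted. In the lower bounds both may also read $t$, $W$ and a random string independent of the input, free of charge. Our algorithms pay for their clocks and random bits.

A *bucket scheme* maintains dense sets $B_t\subseteq B_{t-1}\cup\{t\}$, together with their counts. Its buckets are the intervals between consecutive boundaries, and removing a boundary merges two buckets.

Logarithms without a base are binary. Asymptotic notation refers to $W\to\infty$ with all other parameters fixed. With $\beta>1$ defined by $\beta^{M+1}=\beta+1$, we write

$$\Lambda=\frac{\log^2W}{2\log\beta}.$$

### 3.2 First algorithm: `FIBHIST`

Let $c=2$, and let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers. Number the buckets $1,\dots,k$, starting with the newest. Bucket $i$ is labelled either *short* (S), with size $F_i$, or *long* (L), with size $F_{i+1}$. Short buckets will always come in adjacent pairs. Figure 1 gives the update.

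```
FIBHIST: Fibonacci Histogram

1  start with no buckets
2  for each new item x
3      j ← number of consecutive long buckets at the newest end
4      if there are more than j buckets
5          merge buckets j+1 and j+2, and label the result long
6      label buckets 1,...,j short
7      add a bucket holding x: short if j is odd, long otherwise
```

Figure 1: Algorithm `FIBHIST`.

For example, the bucket sizes evolve as follows, with the oldest on the left.

| $t$ | Sizes | Labels |
|---|---|---|
| 6 | 3 2 1 | L L L |
| 7 | 3 2 1 1 | S S S S |
| 8 | 3 2 2 1 | S S L L |
| 9 | 5 2 1 1 | L S S L |
| 10 | 5 3 1 1 | L L S S |
| 11 | 5 3 2 1 | L L L L |

**THEOREM 3.1.** *Let $c=2$ and $k\ge0$.*

1. (Upper bound). *`FIBHIST` is a bucket scheme with at most one merge per item. It has at most $k$ buckets at all times $t\le F_{k+3}-2$, and uses at most $\Lambda+O(\log W)$ bits at all times $t\le W$.*
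2. (Lower bound). *No bucket scheme has at most $k$ buckets at all times $t\le F_{k+3}-1$.*

The proof is in Appendix A. With 40 buckets, `FIBHIST` reaches length $F_{43}-2\approx4.3\cdot10^8$. The power-of-two rule with the same spacing first needs a 41st bucket at length $3\cdot2^{20}-2\approx3.1\cdot10^6$.

The rule is compatible with shrinking the window. After a cut, keep the new left end and continue the schedule as if nothing had been dropped. Condition (3.1) still holds, and a window of length $n$ meets at most $\log_\beta(n+1)+1$ buckets.

### 3.3 Allowing an arbitrary spacing

Put $q=\beta^{-M}$, so that $1-q=\beta^{-M-1}$ and $q>1/2$. Let $D=\lceil\log\log W\rceil$, and let $h$ be least with $D^h\ge W$. Then $h\log D=(1+o(1))\log W$, and every fixed power of $D$ is $o(h)$.

A *cell of level $j$* is an integer interval $(aD^j,(a+1)D^j]$. We call a cell of level $j+1$ a *block* when we view it as $D$ cells of level $j$.

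Build a binary tree on $(0,D]$ by splitting every interval of size $n\ge2$ into an older part of size $\lfloor qn\rfloor$ and a newer part. For each $0\le j<h$, place a copy of this tree, scaled by $D^j$, in every block of level-$j$ cells. Every positive integer $p$ not divisible by $D^h$ is then the split point of exactly one node $(l,r]$, at one level $j$.

The algorithm creates boundary $p$ on reaching position $p$, and removes it on reaching position

$$r+D^j\left\lceil M(r-l)/D^j\right\rceil. \tag{3.2}$$

The stream occupies positions $z+1,\dots,z+W$, for an offset $z$. Position $z$ and the multiples of $D^h$ are never removed.

**THEOREM 3.2.** *Fix $c>1$. Given $W$, the following exist.*

1. (Average memory). *A deterministic bucket scheme that, averaged over $t\le W$, has at most $(1+o(1))\log_\beta W$ buckets and $(1+o(1))\Lambda$ bits.*
2. (Peak memory). *A randomized structure that never exceeds $(1+o(1))\Lambda$ bits and, for every stream and every $t\le W$, gives a valid report at time $t$ with probability $1-o(1)$.*
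3. (Stationary data). *A randomized structure that never exceeds $(1/2+o(1))\Lambda$ bits and, on i.i.d. bits of any unknown mean, gives a valid report at each $t\le W$ with probability $1-o(1)$.*

The proof is in Appendix B. In parts 2 and 3 the offset is random, and the finest levels are erased on the rare occasions when memory runs out.

## 4 Lower Bounds for Arbitrary Data Structures

Our main theorem says that none of the constants in Theorem 3.2 can be lowered.

**THEOREM 4.1.** *Fix $c>1$ and $\epsilon,\rho\in(0,1)$. There are distributions $\mathcal D_W$ on $\{0,1\}^W$ for which the following hold, uniformly over all structures.*

1. (Changing data). *Under $\mathcal D_W$, with probability $1-o(1)$, fewer than $\rho W$ times $t\le W$ have both a valid report and $|\sigma_t|\le(1-\epsilon)\Lambda$.*
2. (Stationary data). *The same holds on fair coin flips, with $\Lambda/2$ in place of $\Lambda$.*
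3. (Buckets). *On every stream, a bucket scheme has at least $(1-o(1))\log_\beta W$ buckets on average over $t\le W$.*

Since $\rho$ is arbitrary, a structure whose reports are each valid with a fixed positive probability needs $(1-o(1))\Lambda$ bits at its peak. A structure that is always valid needs that many even in expectation and on average over time.

Part 2 matters because an adaptive window is long only when its contents look stationary. It applies to any adaptive window that gives valid reports and, with probability bounded away from zero, makes no cut in $W$ fair coin flips. The Hoeffding test of [4] with confidence parameter $1/W$ is an example: by a union bound, it cuts with probability at most $1/2$.

The proof is in Appendix C. We run the structure forward from time $t$ and inspect a few of its future reports. Subtracting the later items turns those reports into exact statements about the past, all obtained from $\sigma_t$. The letter-cost inequality shows that there are many well-separated statements of this kind. A short string is very unlikely to yield that many true ones.

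For $c=2$, Theorem 3.1 shows that neither randomness nor averaging improves the constant. For larger $c$ they do.

**THEOREM 4.2.** *Fix $c>1$, and let $\alpha>1$ solve $\alpha^2=\alpha+c-1$.*

1. (No failures). *A structure whose reports are always valid needs at least $(1-o(1))\log^2W/(2\log\alpha)$ bits in the worst case. We have $\alpha<\beta$ exactly when $c>2$.*
2. (Tightness at $c=3$). *For $c=3$, where $\alpha=2$, a deterministic bucket scheme uses at most $\frac12\log^2W+O(\log W)$ bits.*

The proof is in Appendix D. At $c=3$ we have $\Lambda\approx0.453\log^2W$, so allowing rare failures saves about 9%.

## 5 Memory Requirements of `ADWIN2`

For integer $M$, the power-of-two rule alternates between $M$ and $M+1$ buckets of each size except the largest, spending equal time on each. Table 1 compares it with the optimum. The entries are coefficients of $\log W$ in the number of buckets. The last three columns are also coefficients of $\frac12\log^2W$ in the number of bits, when each counter is given only the width it needs.

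Table 1: Leading constants.

| $M$ | $c$ | One report, $1/\log c$ | Optimum, $1/\log\beta$ | `ADWIN2`, average | `ADWIN2`, peak |
|---|---|---|---|---|---|
| 1 | 2 | 1.000 | 1.440 | 1.5 | 2 |
| 2 | 3/2 | 1.710 | 2.465 | 2.5 | 3 |
| 4 | 5/4 | 3.106 | 4.481 | 4.5 | 5 |

The last row has up to five buckets per size, as in the experiments of [4]. At that spacing, no structure can improve the leading constant of the average memory of `ADWIN2` by even half a percent on worst-case streams. In the first row, `FIBHIST` lowers the constant of the peak by 28%.

The $o(1)$ terms in Theorem 3.2 decay very slowly, and that construction serves to identify the constant. The bucket bound for `FIBHIST` is exact at every length.

## 6 Conclusions

We have determined the leading constant in the memory needed for exact counts at geometrically spaced lengths. For every fixed spacing, this covers randomized peak memory and deterministic average memory. On fair coin flips the randomized constant is halved. For spacing 2, a Fibonacci histogram is exactly optimal among bucket schemes, and asymptotically optimal among all structures on worst-case streams.

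One question remains open. We know the optimal *peak* memory of structures that never fail only for $c=2$ and $c=3$. It exceeds $\Lambda$ by a constant factor for all $c>2$, and we do not know whether it does so for all $1<c<2$.

## A Appendix: Proof of Theorem 3.1

**Part 1.** We show by induction that the sizes agree with the labels, and that the word of labels is a concatenation of pieces L and SS.

Suppose the word ends in exactly $j$ letters L. If there are further buckets, then buckets $j+1$ and $j+2$ form a piece SS. Their union has size $F_{j+1}+F_{j+2}=F_{j+3}$ and becomes bucket $j+2$, so it is long. Older buckets keep their numbers.

Each bucket $i\le j$ has size $F_{i+1}$ and becomes bucket $i+1$, so it is short. The new bucket has size $1=F_1=F_2$, which fits either label. The choice in line 7 makes the number of newly assigned letters S even. This completes the induction.

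Bucket $i$ has size at most $F_{i+1}$, and the newer buckets hold at least $F_1+\dots+F_{i-1}=F_{i+1}-1$ items. This is (3.1) for $M=1$.

Likewise, having $k$ buckets requires $t\ge F_{k+2}-1$. So a $(k+1)$st bucket cannot appear before time $F_{k+3}-1$. Since $F_{i+1}\le\beta^i\le F_{i+2}$, there are at most $\log_\beta(W+1)$ buckets, and the label and content of bucket $i$ fit in $i\log\beta+O(1)$ bits. The total is $\Lambda+O(\log W)$.

**Part 2.** Let $N_k$ be the largest time up to which some scheme has at most $k$ buckets. Then $N_0=0$ and $N_1=1$.

Let $k\ge2$, and take a scheme with at most $k$ buckets up to time $T\ge1$. Let $p$ be the smallest positive element of $B_T$. It belongs to $B_t$ for all $p\le t\le T$. The sets $B_t\cap[p,t]$, shifted by $p$, form a scheme with at most $k-1$ buckets. Hence $T-p\le N_{k-1}$.

By (3.1), $T\ge2p-1$. Also by (3.1), the points $0$ and $p$ are not consecutive in $B_t$ when $p\le t\le2p-2$. During those times the shifted scheme has at most $k-2$ buckets. Hence $p-2\le N_{k-2}$, which holds trivially if $p=1$.

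Adding the two bounds gives $N_k\le N_{k-1}+N_{k-2}+2$, and so $N_k\le F_{k+3}-2$. ∎

## B Appendix: Proof of Theorem 3.2

Let $\Phi(n)=n\log_\beta n$. For positive integers with $n_0+n_1=n$, the definition of $q$ gives

$$n_1+Mn=\Phi(n)-\Phi(n_0)-\Phi(n_1)+\frac{n}{\ln\beta}\,\mathrm{KL}\!\left(\frac{n_0}{n}\,\Big\|\,q\right), \tag{B.1}$$

where KL is the divergence between Bernoulli laws, in nats. The last term is nonnegative. It is $O(1)$ when $n_0=\lfloor qn\rfloor$, because $\mathrm{KL}(y\|q)\le(y-q)^2/(q(1-q))$.

*Density.* Let $a<b$ be consecutive scheduled boundaries at position $T$, with $b-a\ge2$. No multiple of $D^h$ lies strictly between them, so there is a smallest node $(l,r]$ containing $(a,b]$. Its split point lies strictly between $a$ and $b$, and has therefore been removed. By (3.2),

$$T\ge r+M(r-l)\ge b+M(b-a),$$

which implies (3.1).

*Number of boundaries.* For an internal node $v$ of the tree on $(0,D]$, let $p_v$, $r_v$ and $n_v$ be its split point, right end and size. Let $f(d)$ count the pairs $(v,e)$ in which $e$ is an integer with

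$$p_v\le e<r_v+\lceil Mn_v\rceil,\qquad e\equiv d \pmod D.$$

At position $T$ there are at most $f(d_j(T))$ boundaries of level $j$, where $d_j(T)=\lfloor T/D^j\rfloor\bmod D$. Clearly $f(d)=O(D)$. Summing (B.1) over the $D-1$ internal nodes gives

$$\bar f:=\frac1D\sum_{d=0}^{D-1}f(d)=\frac1D\sum_v\big(r_v-p_v+\lceil Mn_v\rceil\big)\le\log_\beta D+O(1).$$

*Number of bits.* A boundary of level $j$ lives for at most $(M+2)D^{j+1}$ steps. We store the number of 1s since its creation in $w_j=\lceil\log((M+2)D^{j+1})\rceil$ bits. Then

$$\bar f\sum_{j<h}w_j\le(1+o(1))\,\frac{\log D}{\log\beta}\cdot\frac{h^2\log D}{2}=(1+o(1))\Lambda. \tag{B.2}$$

The positions of the boundaries are determined by the clock and the offset. These, and the counters of the at most two permanent boundaries, take $O(\log W)$ bits.

**Part 1.** Take $z=0$. For $j\le h-3$, each value of $d_j$ occurs at most $W/D+D^j\le(1+1/D)W/D$ times. The two remaining levels have $O(D)$ boundaries of $O(\log W)$ bits each. So the average number of buckets is at most $(1+1/D)h\bar f+O(D)$, and (B.2) bounds the average number of bits.

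**Part 2.** Draw $z$ uniformly from $\{0,\dots,D^h-1\}$, and put

$$Y_j(T)=\sum_{i=j}^{h-1}w_if(d_i(T)),\qquad s=\bar f\sum_{j<h}w_j+\frac{\log^2W}{D}.$$

At each position $T$, erase all boundaries of every level $j$ with $Y_j(T)>s$. Since $Y_j$ is nonincreasing in $j$, the remaining counters occupy at most $s$ bits. Another $O(hD)$ bits record which scheduled boundaries are present.

For any fixed integer $u$, the digits $d_0(z+u),\dots,d_{h-1}(z+u)$ are independent and uniform. Each of the $h$ terms of $Y_0$ is $O(D\log W)$. Hoeffding's inequality gives

$$\Pr[Y_j(z+u)>s]\le\Pr[Y_0(z+u)>s]\le\exp\big(-\Omega(\log W/D^4)\big).$$

A level-$j$ boundary scheduled at position $z+t$ is missing only if $Y_j$ exceeded $s$ during its life. As $Y_j(T)$ depends only on $\lfloor T/D^j\rfloor$, this requires $Y_j(z+t-bD^j)>s$ for some integer $0\le b\le(M+2)D+1$. A union bound over the $O(hD)$ pairs $(j,b)$ shows that the report is valid with probability $1-o(1)$.

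**Part 3.** Repeat Part 2 with widths $w'_j=\lceil w_j/2+\log\log W\rceil+2$, keeping each counter modulo $2^{w'_j}$. This halves the leading term in (B.2). The total $S_t$ is still stored in full.

For a suffix of length $a\ge1$, report the integer in the stored residue class that is nearest to $aS_t/t$. The modulus is at least $4\sqrt a\log W$, so the answer is right whenever

$$|S_t-S_{t-a}-aS_t/t|\le\sqrt a\,\log W. \tag{B.3}$$

Let the bits have mean $\mu$. By Hoeffding's inequality, with probability at least $1-2/W$ we have $|S_t-S_{t-a}-a\mu|\le\sqrt{a\ln W}$ for all $a\le t$. The left side of (B.3) is then at most $2\sqrt{a\ln W}$, so (B.3) holds for large $W$. ∎

## C Appendix: Proof of Theorem 4.1

### C.1 One block

In this subsection $D$ is any large integer. Take $D$ consecutive cells of a common length $g$, numbered $1,\dots,D$ from the oldest. For each $m$, suppose we are given a time $\tau_m$ in cell $m$ and a set $A_m$ that is dense at time $\tau_m$. The sets need not be related to each other.

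For integers $0\le u<v<m\le D$,

$$m-v\le M(v-u)\ \Longrightarrow\ A_m\text{ meets one of the cells }u+1,\dots,v. \tag{C.1}$$

Otherwise two consecutive points $l<r$ of $A_m$ would enclose these cells. Then $r-l-1\ge(v-u)g$ and $\tau_m-r<(m-v)g$, contradicting (3.1).

Say that cell $p$ is *pending at $i$* if $p\le i-2$ and cell $p$ meets $A_m$ for some $m>i$. Let $k_i$ be the largest number of pairwise nonadjacent cells pending at $i$.

**LEMMA C.1.** *As $D\to\infty$, uniformly in all the choices above,*

$$\frac1D\sum_{i=1}^Dk_i\ge(1-o(1))\log_\beta D.$$

*Proof.* Let $\eta=1/\log D$ and $R=\lfloor\eta D\rfloor$. We build a forest of intervals of cell numbers. Its roots are the intervals $(aR,(a+1)R]$ with $a\ge0$ and $(a+1+M)R\le D$. Their total length is at least $(1-(M+1)\eta)D$.

A node $(l,r]$ of size $n<3/\eta$ is a leaf. For any other node, put

$$u=\lceil l+\eta n\rceil,\qquad v=\lfloor r-\eta n\rfloor,\qquad m=v+\lfloor M(v-u)\rfloor.$$

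Since $\eta n\ge3$, we have $v-u\ge(1-3\eta)n$. For large $D$ it follows that $v<m\le r+Mn\le D$. By (C.1), $A_m$ meets a cell $p$ with $u<p\le v$. Split the node into $(l,p]$ and $(p,r]$.

Cell $p$ is pending at each $i$ with $p+2\le i\le m-1$. The number of these indices is

$$m-p-2\ \ge\ (r-p)+Mn-3(M+1)\eta n\ \ge\ (1-3c\eta)\big((r-p)+Mn\big).$$

Any two split points differ by at least 3. Indeed, one of the two nodes is not an ancestor of the other. Its interior does not contain the other split point, and its own split point is at least $\eta n\ge3$ from both of its ends.

So $\sum_ik_i$ is at least the sum of the last display over all internal nodes. By (B.1), $(r-p)+Mn\ge\Phi(n)-\Phi(p-l)-\Phi(r-p)$, and these differences telescope. The roots have size $R$ and the leaves have size below $3/\eta$. Therefore

$$\sum_ik_i\ge(1-3c\eta)\,(1-(M+1)\eta)\,D\,\log_\beta(\eta R/3)=(1-o(1))D\log_\beta D.\qquad∎$$

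### C.2 The streams

From now on $D$, $h$ and the cells are as in Section 3.3.

To draw a stream from $\mathcal D_W$, give each cell $C$ of level below $h$ an independent uniform number $U_C\in[0,1]$. Each position independently picks a uniform level in $\{0,\dots,h-1\}$ and is *assigned* to the cell $C$ of that level which contains it. Its bit is then 1 with probability $U_C$, independently of the others. Given the numbers $U_C$, this is a stream of independent bits with changing means, as in [4].

We treat the two distributions together. Put $\theta=1$ for $\mathcal D_W$ and $\theta=1/2$ for fair coins.

A *certificate at time $t$* is a list of $k\le hD$ triples $(p_a,y_a,C_a)$. We require that $p_1<\dots<p_k<p_{k+1}:=t$, and that $C_a$ is a cell of level below $h$ contained in $(p_a,p_{a+1}]$. The certificate is *true* if $S_t-S_{p_a}=y_a$ for all $a$. Its *weight* is $\sum_a\log|C_a|$.

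**LEMMA C.2.** *Conditionally on $x_{t+1},\dots,x_W$, a fixed certificate at time $t$ of weight $w$ is true with probability at most $h^{hD}2^{-\theta w}$.*

*Proof.* The certificate prescribes the sum of the bits in each interval $(p_a,p_{a+1}]$. For fair coins these sums are independent, and each takes any given value with probability at most $|C_a|^{-1/2}$.

For $\mathcal D_W$, let $K_a$ be the number of positions assigned to $C_a$. Condition on the whole assignment and on all bits not assigned to any $C_a$. These include all bits after time $t$. The sums of the bits assigned to $C_1,\dots,C_k$ are then independent. The $a$th is uniform on $\{0,\dots,K_a\}$, because

$$\int_0^1\binom Ky u^y(1-u)^{K-y}\,du=\frac1{K+1}.$$

Each prescribed sum contains exactly one of them. So the conditional probability is at most $\prod_a(K_a+1)^{-1}$.

The cells $C_a$ are disjoint and lie in $(0,t]$. Hence the $K_a$ are independent of one another and of the later bits. Each is binomial with parameters $|C_a|$ and $1/h$, so $\mathbb E[(K_a+1)^{-1}]\le h/|C_a|$. ∎

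### C.3 What a short state can certify

We may assume that every report has $O(\log W)$ boundaries. To arrange this, discard a report that is not dense, and prune a dense one to a minimal dense subset. The lengths $a_0<a_1<\cdots$ in a minimal set satisfy $a_{i+2}>ca_i+1$. Pruning preserves validity and does not affect the states.

In every cell of level below $h$, choose $D^4$ independent uniform times, called its *probes*. They are independent of the stream and of the structure's random string.

Given a time $t$ and any string $\sigma$, run the structure from state $\sigma$ at time $t$ on $x_{t+1},\dots,x_W$. There are $h$ blocks containing $t$, each with $D$ cells. Inspect the reports at those probes $\tau$ of these cells that lie in $(t,W]$. For each boundary $p<t$ in such a report, form triples $(p,y,C)$ as follows:

- $y$ is the reported count minus $S_\tau-S_t$;
- $C$ is the cell that immediately follows the one containing $p$, at any of the $h$ levels.

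A certificate made of such triples is *derived from $(t,\sigma)$*.

**LEMMA C.3.** *Fix $\zeta>0$. For large $W$ and any $s\ge0$, the following event has probability at most $2^{-(\zeta/2)\log^2W}$: for some $t\le W$ and some $|\sigma|\le s$, a true certificate derived from $(t,\sigma)$ has weight $w$ with $\theta w\ge s+\zeta\log^2W$.*

*Proof.* Fix the probes and the random string. For each pair $(t,\sigma)$ there are $O(h^2D^5\log W)=O(\log^4W)$ triples. Hence there are $2^{O(hD\log\log W)}=2^{o(\log^2W)}$ derived certificates. They depend on the stream only through the bits after time $t$, so Lemma C.2 applies to each. Summing also over $t$ and $\sigma$ bounds the probability by

$$W\cdot2^{s+1}\cdot2^{o(\log^2W)}\cdot h^{hD}\cdot2^{-s-\zeta\log^2W}=2^{-(\zeta-o(1))\log^2W}.\qquad∎$$

We next describe how true certificates arise. Suppose that in some of the blocks containing $t$ we have selected one probe per cell, each with a valid report. In such a block, use these probes and their boundary sets as the $\tau_m$ and $A_m$ of Section C.1.

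Let $i$ be the number of the cell containing $t$, and choose $k_i$ nonadjacent cells pending at $i$. From each, take a boundary that is reported at some $\tau_m$ with $m>i$, and pair it with the next cell. That next cell precedes cell $i$ and contains no chosen boundary of this level. Boundaries chosen at finer levels lie in cell $i$, and those chosen at coarser levels lie before the block.

The choices at all levels therefore form one true certificate derived from $(t,\sigma_t)$. A block of level-$j$ cells contributes

$$k_i\cdot j\log D \tag{C.2}$$

to its weight.

### C.4 Completing the proof

**Parts 1 and 2.** Let $s=(1-\epsilon)\theta\Lambda$. Let $G$ be the set of times $t\le W$ with a valid report and $|\sigma_t|\le s$. It does not depend on the probes. Fix a stream and a random string for which $|G|\ge\rho W$, so that $|G|\ge\rho D^{h-1}$. Draw $t$ uniformly from $G$, independently of the probes.

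Call a block $I$ *regular* if:

- (a) $|G\cap I|\ge|I|/D^2$;
- (b) each of its cells contains at least a fraction $1/D-1/D^2$ of $G\cap I$;
- (c) each of its cells has a probe in $G$.

We claim that the expected number of irregular blocks containing $t$ is $o(h)$.

At each level, the blocks violating (a) contain at most $D^{h-2}$ points of $G$ in total. So $t$ falls in one of them with probability at most $1/(\rho D)$.

For (b), consider the law of the cell containing $t$, given its block, and the divergence of this law from the uniform one. By the chain rule for entropy, the expected divergences at the $h$ levels add up to

$$h\ln D-\ln|G|\le\ln(D/\rho).$$

By Pinsker's inequality, a block violating (b) has divergence at least $2/D^4$. The expected number of such blocks containing $t$ is thus at most $D^4\ln(D/\rho)=o(h)$.

If (a) and (b) hold, then $G$ has density at least $1/(2D^2)$ in every cell of the block. Condition (c) then fails with probability at most $De^{-D^2/2}$. This proves the claim.

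In each cell of each regular block, select the first probe that lies in $G$. The selection does not depend on $t$. Condition on the probes and on $t$ lying in a given regular block. By (b) and Lemma C.1, the expected value of $k_i$ is at least $(1-o(1))\log_\beta D$.

Let $X$ be the weight of the certificate built from the regular blocks containing $t$. By (C.2) and the claim,

$$\mathbb E X\ge(1-o(1))\log_\beta D\cdot\log D\cdot\Big(\sum_{j<h}j-o(h^2)\Big)=(1-o(1))\Lambda.$$

Always $X\le h^2D\log D=O(D\Lambda)$. Hence $X\ge(1-\epsilon/2)\Lambda$ with probability $\Omega(1/D)$. In that case $\theta X\ge s+\epsilon\theta\Lambda/2$, so the event of Lemma C.3 occurs with $\zeta=\epsilon\theta/(4\log\beta)$.

Averaging over the stream and the random string, we obtain

$$\Pr\big[\,|G|\ge\rho W\,\big]\le O(D)\cdot2^{-(\zeta/2)\log^2W}=o(1).$$

**Part 3.** Apply Lemma C.1 to $W$ cells of length 1, with $\tau_m=m$ and $A_m=B_m$. A bucket scheme cannot restore a removed boundary, so every point pending at $i$ belongs to $B_i$. The scheme therefore has at least $k_i$ buckets at time $i$. ∎

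## D Appendix: Proof of Theorem 4.2

**LEMMA D.1.** *In the setting of Section C.1, $\max_ik_i\ge\log_\alpha D-O(1)$.*

*Proof.* Let $K=3+\lceil3/M\rceil$, and define

$$L_{-1}=L_0=2,\qquad L_k=L_{k-1}+\lceil L_{k-2}/M\rceil+K.$$

Since $\alpha^2=\alpha+1/M$, we have $L_k=O(\alpha^k)$. It suffices to prove the following claim and take $e=0$.

*If $e\ge0$ and $e+L_k<D$, then for some $i\in[e+2,e+L_k]$ at least $k$ pairwise nonadjacent cells numbered $e+2$ or higher are pending at $i$.*

This is trivial for $k\le0$. Let $k\ge1$ and $T=e+L_k$. Apply (C.1) with $u=e+1$, $v=T-L_{k-2}$ and $m=T+1$. Its hypothesis holds because $m-v=L_{k-2}+1$ and $v-u\ge L_{k-2}/M+K-1$. We obtain a cell $p\in[e+2,T-L_{k-2}]$ that is pending at every $i\in[p+2,T]$.

If $p\le T-L_{k-1}$, use the claim for $k-1$ starting at $p$, and add cell $p$.

Otherwise $p-e>L_{k-2}/M+K$. Use the claim for $k-2$ starting at $p$. It gives an index $i\in[p+2,p+L_{k-2}]$, at which cell $p$ is also pending. Now apply (C.1) with $u=e+1$, $v=p-2$ and $m=i+1$. This is allowed because

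$$m-v\le L_{k-2}+3\le M(v-u).$$

It gives one more pending cell, in $[e+2,p-2]$, for a total of at least $k$. ∎

**Part 1.** Suppose the structure is always valid and never exceeds $s$ bits. Run it on $\mathcal D_W$, and select the first probe of every cell.

Start in the block $(0,D^{h-1}]$, which lies within the stream. Move to a cell $i$ that maximizes $k_i$, view it as a block, and repeat until a single time $t$ remains. By Lemma D.1 and (C.2), this always produces a true certificate derived from $(t,\sigma_t)$ of weight at least

$$(\log_\alpha D-O(1))\,\log D\sum_{j\le h-2}j=(1-o(1))\frac{\log^2W}{2\log\alpha}.$$

By Lemma C.3, this quantity is less than $s+\zeta\log^2W$ for every fixed $\zeta>0$ and all large $W$. The bound follows.

To compare the constants, note that $\alpha<\beta$ is equivalent to $M\ln\alpha<\ln(1+1/\alpha)$. Substituting $M=1/(\alpha(\alpha-1))$ turns this into $\psi(\alpha-1)<\psi(1/\alpha)$, where $\psi(y)=\ln(1+y)/y$ is strictly decreasing. The condition is therefore $\alpha(\alpha-1)>1$, that is, $c>2$.

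**Part 2.** Here $M=1/2$. Keep boundary $0$ permanently. If $p$ is an odd multiple of $2^j$, keep it during the times $[p,p+2^{j+1})$.

Such a $p$ is the midpoint of the dyadic interval $(l,r]=(p-2^j,p+2^j]$, and it is removed at time $r+M(r-l)$. The density argument of Appendix B therefore applies. At any time there is at most one boundary for each $j$, and its counter fits in $j+1$ bits. Together with the clock and $S_t$, this makes $\frac12\log^2W+O(\log W)$ bits. ∎
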